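# The Cross-Match Discriminant Tolerates Only o(log N) Gaussian Noise Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-match statistic has been proposed as a dimension-independent estimator of Henze-Penrose divergence. We fix two class distributions with finite second moments, append $d$ independent standard Gaussian coordinates, and draw $N$ labeled samples. If $N^{-2/d}\to s$, the estimator converges in probability to a limit given by entropic optimal transport at inverse temperature $\sqrt{1-s}/(2s)$. For any two distinct class distributions, it is therefore consistent if and only if $d=o(\log N)$. On a Gaussian half-space problem with unknown normal and $s>0$, no matching, spanning tree or nearest neighbor graph built without the labels has smaller worst-case asymptotic bias. For $0<s<1$ we also find the limit of the Friedman-Rafsky estimator, and show that neither estimator dominates the other.

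## 1. Introduction

Divergence estimates are often used to judge the difficulty of a classification problem before a classifier is trained. Irrelevant features change neither the divergence nor the Bayes error. It is natural to ask how many of them an estimator can tolerate.

Let $(U,Y)\in\mathbb R^k\times\{0,1\}$ have a fixed law with $E|U|^2<\infty$ and priors $c_0,c_1>0$. Write $p$ for the law of $U$ and $\eta(u)=P(Y=1\mid U=u)$. The observed feature vector is
$$X=(U,W),\qquad W\sim\mathcal N(0,I_d)\ \text{ independent of }(U,Y).$$
Up to a similarity, this model includes any two Gaussian classes with a common spherical covariance. For every $d$, the Henze-Penrose (HP) divergence between the classes is
$$D=\frac{\operatorname{Var}\eta(U)}{c_0c_1}.$$
With $u_c=4c_0c_1D+(c_0-c_1)^2$, the Bayes error $\epsilon$ satisfies [2]
$$\tfrac12-\tfrac12\sqrt{u_c}\le\epsilon\le\tfrac12-\tfrac12u_c.\tag{1}$$

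Yasaei Sekeh, Oselio and Hero [1] estimate $D$ by counting the edges of a minimum weighted matching that join different classes. They call their estimator $\widehat D$ dimension-independent because its mean and variance under equal distributions do not involve the dimension. Their simulations also show less bias than the Friedman-Rafsky (FR) estimator as the dimension grows.

In this paper we determine how far the consistency of $\widehat D$ extends. Let $d=d(N)$, and suppose that
$$N^{-2/d}\to s\in[0,1].\qquad\text{Put}\quad\rho=\sqrt{1-s},\quad\beta=\frac{\rho}{2s}\in[0,\infty].\tag{2}$$
For finite $\beta$, let $\pi_\beta$ be the coupling of $p$ with itself that minimizes
$$\beta\int|u-u'|^2\,d\pi+\mathrm{KL}(\pi\,\|\,p\otimes p).$$
Let $\pi_\infty$ be the diagonal coupling. We prove that, in probability,
$$\widehat D\ \to\ D_\beta:=D-\frac1{2c_0c_1}\int\big(\eta(u)-\eta(u')\big)^2\,d\pi_\beta.\tag{3}$$
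Thus noise coordinates act on the matching as an entropic penalty. For every problem with $D>0$, a sample size exponential in $d$ leaves a nonzero bias.

Section 2 reviews earlier work. Section 3 defines the statistic and develops the geometry of the noise. Section 4 proves (3). Section 5 treats the FR estimator, proves a lower bound for other graphs, and gives examples. Section 6 concludes.

## 2. Related Work

The cross-match statistic is due to Rosenbaum [3]. Its limit in fixed dimension was found by Arias-Castro and Pelletier [6], following the analysis of the FR statistic [4] by Henze and Penrose [5]. The derivation in [1] uses a bounded-increment assumption, which we do not need. Bias and variance bounds for the FR estimator in fixed dimension appear in [7]. The high-dimensional studies [8, 9, 10] concern the power of graph-based tests. We know of no earlier limit theorem for the cross-match estimator when $d$ is proportional to $\log N$.

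Entropic penalties arise from random preferences in matching markets [11, 12], where the randomness is postulated rather than geometric. The value of $\rho$ agrees with the Gaussian solution of information-constrained transport [13]. The tilted law in our FR theorem is related to the favorite type of a random codebook [14]. Such large deviation calculations describe squared edge lengths to accuracy $o(d)$. The signal contributes only $O(1)$ to a squared length, so (3) needs a finer analysis.

We use local weak convergence and penalized partial matchings, as in Aldous [15] and Wästlund [16]. The tree recursion for exponential weights was solved by Gamarnik, Nowicki and Swirszcz [17], and we reproduce the short calculation. To complete partial matchings we adapt the container method of Kleitman and Winston [18].

## 3. The Cross-Match Test Statistic

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. copies of $(X,Y)$, with $N$ even and class sizes $m,n$. Let $M^*$ be a perfect matching that minimizes the sum of the lengths $\ell_{ij}=|X_i-X_j|$, chosen without the labels. Set
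$$\mathcal A=\sum_{\{i,j\}\in M^*}\mathbf 1\{Y_i\ne Y_j\},\qquad\widehat D=1-\frac N{mn}\mathcal A.$$
All estimators are set to zero when $mn=0$. Constants $C$ do not depend on $N$ or $d$. In this section we assume (2) and $d\to\infty$, and put $\Lambda=\min(d,\log N)$.

**Angles.** Write $W_i=r_i\theta_i$ with $\theta_i$ on the unit sphere. Let $q_{ij}=|\theta_i-\theta_j|$, with distribution function $F$. The inner product $z=1-q^2/2$ has density $f(z)\propto(1-z^2)^{(d-3)/2}$, with $f(0)\asymp\sqrt d$.

For $z>0$, the derivative of $f(z)(1-z^2)/((d-1)z)$ is $-f(z)[1+(1-z^2)/((d-1)z^2)]$. Integrating gives
$$F(q)=\frac{f(z)(1-z^2)}{(d-1)z\,\chi},\qquad\frac{d\log F}{d\log q}=\frac{2(d-1)z}{1+z}\,\chi,\qquad1\le\chi\le1+\frac1{(d-1)z^2}.\tag{4}$$

Define $q_*$ by $NF(q_*)=1$, and let $z_*=1-q_*^2/2$. Then $z_*\sqrt d\to\infty$, and (4) gives $-\log(1-z_*^2)\sim2\log N/d$. Hence $z_*\to\rho$ and $dz_*^2\asymp\Lambda$. Put
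$$H=\frac{2dz_*}{1+z_*},\qquad\kappa=q_*\sqrt d,\qquad x_{ij}=H\Big(\frac{q_{ij}}{q_*}-1\Big),\qquad g_{ij}=\log\big(NF(q_{ij})\big).$$

Since $Hz_*\asymp\Lambda$, the condition $|x|\le2\sqrt\Lambda$ implies $q/q_*=1+o(z_*)$. Therefore (4) yields
$$x=(1+o(1))g\quad\text{and}\quad z=(1+o(1))z_*\qquad\text{uniformly for }|g|\le\sqrt\Lambda.\tag{5}$$
For $q\le q_*$ the logarithmic derivative in (4) is at least $H/2$. So the negative parts always satisfy $x_-\le2g_-$. By a union bound, $e_i=\max_j(g_{ij})_-$ satisfies $P(e_i>t)\le e^{-t}$.

**Lengths.** Let $\xi_i=r_i-\sqrt d$. These variables are uniformly sub-Gaussian and converge in law to $\mathcal N(0,1/2)$. For a pair $i,j$, with $\bar r=(r_i+r_j)/2$,
$$\ell^2=q^2\bar r^2+|U_i-U_j|^2+(1-q^2/4)(\xi_i-\xi_j)^2.\tag{6}$$
The sum of $q_*\bar r$ is the same for all perfect matchings. Hence $M^*$ also minimizes the sum of
$$\ell-q_*\bar r=\frac\kappa H\,\frac{\bar r}{\sqrt d}\,x+(\ell-q\bar r),\tag{7}$$
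whose last term is nonnegative.

Let $\bar q=\max(q,q_*)$, $\Delta^2=|U_i-U_j|^2+(\xi_i-\xi_j)^2$, and $b_i=1+|U_i|^2+\xi_i^2+e_i^2$. From (6),
$$\ell-\bar q\bar r\le\min\Big\{\Delta,\frac{\Delta^2}{2q_*\bar r}\Big\},\qquad(1+\kappa)(\ell-\bar q\bar r)\le C(b_i+b_j).\tag{8}$$
The second inequality is immediate from the first if $\bar r\ge\sqrt d/2$. Otherwise use $\kappa\le2\sqrt d\le2(|\xi_i|+|\xi_j|)$.

The $b_i$ are uniformly integrable. Consequently
$$\lim_{\varepsilon\to0}\ \sup_N\ E\max_{|S|\le\varepsilon N}\frac1N\sum_{i\in S}b_i=0.\tag{9}$$

The next two lemmas show that every small set of sample points can be matched cheaply, however it was selected.

**Lemma 1.** *Let $d\ge6$, and let $P_l$ be the zonal spherical polynomial of degree $l$ on $S^{d-1}$, with $P_l(1)=1$. Then $P_l(z)\ge-\sqrt2\,e^{-dz^2/16}$ for $0\le z\le1$.*

**Proof:** Let $l\ge1$ and $\lambda=l(l+d-2)$. The function $y(t)=P_l(\cos t)$ satisfies
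$$y''+(d-2)\cot t\;y'+\lambda y=0,\qquad y(0)=1,\quad y'(0)=0.$$
Define $t_0\in(0,\pi/2)$ by $(d-2)\cot t_0=2\sqrt\lambda$. The function $\psi=-y'/y$ solves $\psi'=\psi^2-(d-2)\psi\cot t+\lambda$. The right side is negative when $\psi=\sqrt\lambda$ and $t<t_0$. Thus $\psi\le\sqrt\lambda$ and $y>0$ on $[0,t_0]$.

On this interval $(\psi\sin^{d-2}t)'\ge\lambda\sin^{d-2}t\cos t$, so $\psi\ge\lambda\sin t/(d-1)$. It follows that
$$-\log y(t_0)\ge\frac{\lambda(1-\cos t_0)}{d-1}\ge\frac{(d-2)^2\cos^2t_0}{8(d-1)}\ge\frac{d\cos^2t_0}{16}.$$
Sonin's function $y^2+y'^2/\lambda$ has derivative $-2(d-2)y'^2\cot t/\lambda\le0$ on $(0,\pi/2]$. Hence $|y(t)|\le\sqrt2\,y(t_0)$ on $[t_0,\pi/2]$, where $\cos t\le\cos t_0$. $\square$

**Lemma 2.** *With probability tending to one:*

*(i) every set of $j\ge12N\Lambda^{-6}$ indices contains a pair with $x\le C\log(2N/j)$;*

*(ii) every set $S$ of even size has a perfect matching with $\sum x_+^2\le C\big(\sqrt{N|S|}+N/\Lambda\big)$.*

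**Proof:** (i) Fix a power of two $a\in[\Lambda^{-6},a_0]$, where $a_0$ is a small absolute constant. Call two directions adjacent if $g\le3\log(1/a)$. Each direction is adjacent to a cap of normalized measure $a^{-3}/N$.

Let $\mathcal T$ be the operator that averages over these caps. By the Funk-Hecke formula, its eigenvalues are averages of $P_l(z)$ over a cap. By (5) and Lemma 1, they are at least $-\sqrt2e^{-\Lambda/C}\ge-a/2$. So a set $A$ of measure $|A|\ge a$ satisfies
$$\langle\mathbf 1_A,\mathcal T\mathbf 1_A\rangle\ge|A|^2-a|A|/2\ge a|A|/2.$$
Consequently $A^+=\{\theta\in A:\mathcal T\mathbf 1_A(\theta)\ge a/4\}$ has measure at least $a^2/4$.

Given an index set $S$, start with $A$ equal to the sphere and $I=\emptyset$. Repeat the following while $|A|>a$.

- If some $i\in S$ has $\theta_i\in A^+$, add the least such $i$ to $I$ and delete its cap from $A$.
- Otherwise delete $A^+$ from $A$.

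The procedure terminates. A step of the first kind removes measure at least $1/(4a^2N)$, so $|I|\le4a^2N$. Running the procedure on $I$ reproduces the same steps. The final set $A(I)$ therefore depends only on $(\theta_i)_{i\in I}$. If $S$ has no adjacent pair, then $A(I)$ contains all directions indexed by $S\setminus I$.

For fixed $I$, Chernoff's bound shows that more than $2aN$ other directions fall in $A(I)$ with probability at most $e^{-aN/3}$. The number of possible sets $I$ is at most $\exp(4a^2N\log(e/(4a^2)))\le e^{aN/6}$. Thus, outside an event of probability $e^{-aN/6}$, every set of more than $3aN$ indices has an adjacent pair. A union bound over $a$, together with (5), proves (i).

(ii) Repeatedly remove a pair with smallest $q$. While $j\ge12N\Lambda^{-6}$ points remain, (i) gives $x_+^2\le C\sqrt{N/j}$. These steps contribute at most $C\sqrt{N|S|}$. For the remaining steps there are two cases.

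If $\log N\le d$, then $q_*$ is bounded below, and all pairs have $z\ge-3\sqrt{\log N/d}$ with probability tending to one. Hence $x_+\le CHz_*\le C\Lambda$.

If $\log N>d$, use the standard cap bounds $\frac12(q/2)^{d-1}\le F(q)\le q^{d-1}$. Among $j$ directions, the least distance $q$ satisfies $jF(q/2)\le1$. So $q\le Cq_*(N/j)^{1/(d-1)}$.

In both cases $x_+^2\le C\Lambda^2\sqrt{N/j}$. Summing over $j<12N\Lambda^{-6}$ gives $CN/\Lambda$. $\square$

## 4. HP-Divergence Estimation

Until Theorem 1, assume $s>0$. Then $d\to\infty$, $\rho<1$, and
$$\frac H{2\kappa^2}=\frac{z_*}{2(1-z_*^2)}\to\beta<\infty.$$

Let $\zeta_i\sim\mathcal N(0,1/2)$ be the increasing quantile transform of $\xi_i$. Then $\xi_i-\zeta_i\to0$ uniformly for bounded $\zeta_i$. The *types* $T_i=(U_i,Y_i,\zeta_i)$ have a fixed law $\nu$ and are independent of the directions. For $t\in[-1,1]$ define
$$h_t(T,T')=\beta|U-U'|^2+\tfrac12\beta(1+\rho)(\zeta-\zeta')^2+t\mathbf 1\{Y\ne Y'\},$$
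$$C^t_{ij}=\frac H\kappa(\ell_{ij}-q_*\bar r_{ij})+t\mathbf 1\{Y_i\ne Y_j\}.$$

By (5)–(7), uniformly for bounded types and bounded $g_{ij}$,
$$C^t_{ij}=g_{ij}+h_t(T_i,T_j)+o(1).\tag{10}$$
For all pairs, (7) and (8) give
$$-C(b_i+b_j)\le C^t_{ij}\le C\big(b_i+b_j+(x_{ij})_+^2\big).\tag{11}$$

We use the following standard result [19, 20]. Let $h\in L^1(\nu\otimes\nu)$ be symmetric and bounded below. Then $\int h\,d\Pi+\mathrm{KL}(\Pi\|\nu\otimes\nu)$ has a unique minimizer among couplings of $\nu$ with itself. Its density is
$$J(T,T')=e^{\varphi(T)+\varphi(T')-h(T,T')},\qquad\varphi\in L^1(\nu).$$
Conversely, a coupling with a density of this form is the minimizer. The minimum equals $2\int\varphi\,d\nu$, and $\int J(T,\cdot)\,d\nu=1$ almost surely.

Apply this to $h_t$, and call the minimum $\Psi(t)$. Set
$$w_{ij}=C^t_{ij}-\varphi(T_i)-\varphi(T_j),\qquad w^\circ_{ij}=g_{ij}-\log J(T_i,T_j).$$
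For $L>0$, let $V_L(w)$ be the maximum of $\sum_{e\in M}(L-w_e)$ over all partial matchings $M$. Subtracting $\varphi$ does not change the optimal perfect matching. It does make all types look alike locally, as the next lemma shows.

**Lemma 3.** *$V_L(w^\circ)/N$ converges in probability to a constant $v(L)$ that depends only on $L$.*

**Proof:** Join $i$ and $j$ when $a_{ij}=L-w^\circ_{ij}$ is positive. Since $F(q_{ij})$ is uniform and $EJ=1$,
$$P\big(\max_ja_{ij}>u\big)\le e^{L-u}.\tag{12}$$
Deleting vertex $i$ changes $V_L$ by at most $\max_j(a_{ij})_+$. The Efron-Stein inequality gives $\operatorname{Var}V_L=O(N)$, so it suffices to treat the mean.

*The local limit.* Explore the graph from vertex 1 to a fixed depth. On processing $i$, reveal the new sample points in
$$R_i=\{(T,\theta):NF(|\theta-\theta_i|)<e^LJ(T_i,T)\}.$$
This region has mass $(e^L+o(1))/N$. For a point conditioned to lie in it, the type and the edge weight converge in total variation to independent variables with laws $J(T_i,\cdot)\nu$ and $\mathrm{Exp}(1)$.

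We check inductively that the revealed types converge in total variation, and that the revealed directions have pairwise inner products at most $\rho+o_P(1)$. The first property makes all values of $\log J$ among revealed types tight. By (5) and rotational symmetry, a point conditioned to lie in $R_i$ satisfies, for every other revealed vertex $i'$,
$$\langle\theta,\theta_i\rangle=(1+o_P(1))z_*,$$
$$\langle\theta,\theta_{i'}\rangle=\langle\theta,\theta_i\rangle\langle\theta_i,\theta_{i'}\rangle+O_P(d^{-1/2})\le(\rho+o_P(1))z_*.$$
Membership in $R_{i'}$ requires $\langle\theta,\theta_{i'}\rangle\ge(1-o_P(1))z_*$. As $\rho<1$, the regions overlap in mass $o_P(1/N)$, and no cycle appears with probability tending to one.

Unrevealed points are i.i.d., conditioned to avoid earlier regions of total mass $O_P(1/N)$. This completes the induction. The weighted neighborhood converges to a Galton-Watson tree with $\mathrm{Poisson}(e^L)$ offspring and independent $\mathrm{Exp}(1)$ weights. This limit does not involve $J$.

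*The matching on the tree* [17]. In a finite tree, let $G_i$ be the loss in optimal weight when $i$ is deleted from its subtree. Then
$$G_i=\max\Big(0,\ \max_{j\text{ child of }i}(a_{ij}-G_j)\Big).$$
A global optimum is optimal on the explored tree after removing the boundary vertices that it matches elsewhere. This amounts to boundary values $G\in\{0,\infty\}$.

The recursion reverses order, so the two constant boundary conditions bracket all others. As the depth grows, these brackets converge monotonically to limits $G^-\le G^+<\infty$, which the recursion exchanges. With $\alpha_\pm=e^LEe^{-G^\pm}>0$, Poisson thinning gives
$$P(G^\pm\le u)=\exp(-\alpha_\mp e^{-u}),\qquad u\ge0.$$
Integration yields
$$\alpha_+\alpha_-=e^L(1-e^{-\alpha_-})=e^L(1-e^{-\alpha_+}).$$
Thus $\alpha_+=\alpha_-$, and $G^+=G^-$ almost surely.

The root is matched to the child that maximizes $a_{ij}-G_j$, if this maximum is positive. Ties have probability zero in the limit. Hence the weight of the matching edge at vertex 1 has a limit law that depends only on $L$. By (12) its mean converges, and exchangeability finishes the proof. $\square$

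**Lemma 4.** *Let $Z_t$ be the minimum of $\sum C^t_{ij}$ over perfect matchings. Then $2(Z_t-Z_0)/N\to\Psi(t)-\Psi(0)$ in probability.*

**Proof:** The variables $B_i=b_i+\zeta_i^2+|\varphi(T_i)|$ are uniformly integrable, so they also satisfy (9). Both $w_{ij}$ and $w^\circ_{ij}$ are at least $-C(B_i+B_j)$. Call $i$ *tame* if $B_i\le K$.

Fix $L$. By (9), deleting the vertices that are not tame changes $V_L(w)/N$ and $V_L(w^\circ)/N$ by amounts that vanish in probability as $K\to\infty$, uniformly in $N$. Between tame vertices, $g_{ij}\ge-\sqrt K$. If $g_{ij}$ exceeds a large constant depending on $K$ and $L$, then both weights exceed $L$, by (5) and (7). Otherwise they differ by $o(1)$, by (10). Lemma 3 therefore gives $V_L(w)/N\to v(L)$ in probability.

Let $Z(w)$ be the minimum $w$-weight of a perfect matching. By definition,
$$Z(w)\ge LN/2-V_L(w).$$

For the reverse bound, take a partial matching that attains $V_L(w)$, and let $S$ be its set of unmatched vertices. No pair in $S$ has $w<L$. Given $\varepsilon>0$, choose $K$ so that all but $\varepsilon N/2$ vertices are tame with probability at least $1-\varepsilon$. If also $|S|>\varepsilon N$, then Lemma 2(i) and (11) give a pair in $S$ with $w\le C(K+\log^2(4/\varepsilon))$. This is impossible for large $L$.

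So for large $L$ we have $|S|\le\varepsilon N$ with probability at least $1-\varepsilon-o(1)$. Completing the matching by Lemma 2(ii) then gives
$$Z(w)\le LN/2-V_L(w)+C\Big(\sum_{i\in S}B_i+N\sqrt\varepsilon+N/\Lambda\Big).$$
By (9), $2Z(w)/N-(L-2v(L))$ tends to zero in probability as first $N\to\infty$ and then $L\to\infty$.

Finally, $Z_t=Z(w)+\sum_i\varphi(T_i)$, and $2N^{-1}\sum_i\varphi(T_i)\to\Psi(t)$. The term $L-2v(L)$ is the same for $t$ and for $0$, so it cancels. $\square$

**Theorem 1.** *In the model of Section 1, (2) implies $\widehat D\to D_\beta$ in probability. If $D>0$, then for any sequence $d(N)$, we have $\widehat D\to D$ in probability if and only if $d=o(\log N)$.*

**Proof:** *Case $s>0$.* Let $\Pi_0$ be the optimal coupling for $h_0$. By the characterization through densities, $(U,U')$ has law $\pi_\beta$ under $\Pi_0$, and the labels are conditionally independent with means $\eta(U),\eta(U')$. Put $\alpha=\Pi_0(Y\ne Y')$. The identity
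$$\eta(1-\eta')+\eta'(1-\eta)=\eta(1-\eta)+\eta'(1-\eta')+(\eta-\eta')^2\tag{13}$$
shows that $D_\beta=1-\alpha/(2c_0c_1)$.

The Gibbs variational inequality and Hoeffding's lemma give
$$\Psi(t)-\Psi(0)=\min_\Pi\big\{t\,\Pi(Y\ne Y')+\mathrm{KL}(\Pi\|\Pi_0)\big\}\ge t\alpha-t^2/8.$$
Since $M^*$ attains $Z_0$, we have $Z_t\le Z_0+t\mathcal A$. By Lemma 4,
$$t\,(2\mathcal A/N-\alpha)\ge-t^2/8-o_P(1).$$
Taking small $t$ of each sign proves $2\mathcal A/N\to\alpha$. Since $mn/N^2\to c_0c_1$, (3) follows.

*Case $s=0$.* We claim that for each $\varepsilon\in(0,1)$, only $o_P(N)$ edges of $M^*$ have $|U_i-U_j|>\varepsilon$. Passing to subsequences, we may assume that $d$ is constant or tends to infinity.

If $d$ is constant, partition a large ball into small cells. Match within cells, and match the leftover points arbitrarily. As $E|X|<\infty$, this shows that the minimum total length is $o_P(N)$, which proves the claim.

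If $d\to\infty$, then $q_*\to0$ and $H\sim d$, so $(1+\kappa)\kappa/H\to0$. Partition the ball $|(U,\xi)|\le K$ into finitely many cells of diameter $\delta$. Use Lemma 2(ii) to match all but at most one point in each cell, and once more for all remaining points. This matching has $\sum x_+^2=O(N)$. Hence
$$(1+\kappa)\sum(\bar q-q_*)\bar r=o_P(N).$$

By (8), the quantity $(1+\kappa)(\ell-\bar q\bar r)$ is at most $\delta+\delta^2$ within cells, and at most $C(b_i+b_j)$ on the other edges. Let $\delta\to0$ and $K\to\infty$, and use (9). Optimality of $M^*$ gives
$$(1+\kappa)\sum_{M^*}(\ell-q_*\bar r)\le o_P(N).$$
The bound $(x_{ij})_-\le2e_i$ shows that $(1+\kappa)\sum_{M^*}(q_*-q)_+\bar r=o_P(N)$. Adding these,
$$(1+\kappa)\sum_{M^*}\big(\ell-\min(q,q_*)\bar r\big)\le o_P(N).$$
Every summand is nonnegative. By (6), it is at least $\varepsilon^2/(4\kappa+1)$ if $|U_i-U_j|>\varepsilon$ and $\bar r\le2\sqrt d$. Only $o_P(N)$ points have $r_i>2\sqrt d$, so the claim follows.

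Approximate $\eta$ in $L^2(p)$ by bounded Lipschitz functions. Each point lies on one edge, so the claim gives $\sum_{M^*}(\eta(U_i)-\eta(U_j))^2=o_P(N)$. Given the features, $\mathcal A$ is a sum of independent indicators with means (13). Hence $\mathcal A/N\to E\eta(1-\eta)$ and $\widehat D\to D$.

*The threshold.* If $d=o(\log N)$, then $s=0$. Otherwise (2) holds along a subsequence with $s>0$. There $\pi_\beta$ is equivalent to $p\otimes p$. If $D>0$, then $\eta$ is not almost surely constant, so $D_\beta<D$. $\square$

## 5. Comparisons and Examples

Let $\mathcal R$ count the edges of the Euclidean minimal spanning tree that join different classes. The FR estimator is $\widehat D_{FR}=1-N\mathcal R/(2mn)$.

**Theorem 2.** *In the model of Section 1, assume (2) with $0<s<1$. Define $\sigma\in(0,1)$ and $\gamma$ by*
$$(1-\sigma)e^{\sigma(1-\sigma)}=s,\qquad\gamma=\frac\sigma{2(1-\sigma)}.$$
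*Given $(U,Y)$, draw $(U',Y')$ from the law of $(U,Y)$ reweighted by $e^{-\gamma|u'-U|^2}$ and normalized. Then, in probability,*
$$\widehat D_{FR}\to1-\frac{P(Y\ne Y')}{2c_0c_1}.$$

**Proof:** Condition on the first two observations. We may assume that $|W_1|^2/d$ and $|W_2|^2/d$ tend to $1$, and that $\langle W_1,W_2\rangle/d\to0$. Let $G(x)=P(|W-W_1|^2\le x)$, and define $x_N$ by $NG(x_N)=1$.

Reweighting the law of $W$ by $e^{-\gamma|w-W_1|^2}$ gives $Q=\mathcal N(\sigma W_1,(1-\sigma)I_d)$. By the Gärtner-Ellis theorem, $d^{-1}\log G(dx)\to-I(x)$ on $(0,2)$. At $x=(1-\sigma)(2-\sigma)$,
$$I(x)=\tfrac12\big(\sigma^2-\sigma-\log(1-\sigma)\big)=-\tfrac12\log s,\qquad I'(x)=-\gamma.$$
Thus $x_N/d\to(1-\sigma)(2-\sigma)$. By Prékopa's theorem $\log G$ is concave, so its slopes converge as well. Hence $NG(x_N+t)\to e^{\gamma t}$ for every $t$.

By bounded convergence, the marked points $(|X_j-X_1|^2-x_N,U_j,Y_j)$, $j\ge3$, converge to a Poisson process with intensity
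$$\gamma e^{\gamma t}\,dt\cdot e^{-\gamma|u-U_1|^2}P(du,dy).$$
This holds on every half-line $t\le t_0$. The mark of the nearest neighbor of $X_1$ therefore has the stated limit law.

On the ball $|w-W_1|^2\le x_N+t_0$, the density of $W$ with respect to $Q$ is at most $e^{o(d)}/N$. Under $Q$, the variables $|w|^2/d$ and $|w-W_2|^2/d$ concentrate exponentially at $1-\sigma+\sigma^2$ and $2-\sigma+\sigma^2$.

The second value exceeds $(1-\sigma)(2-\sigma)$. So the corresponding balls around $W_1$ and $W_2$ overlap in mass $o(1/N)$, and the two Poisson limits are independent. By the second moment method, the fraction of points whose nearest neighbor has the other label converges to $P(Y\ne Y')$.

The first value is less than $1$. So all but $o_P(N)$ points have their nearest neighbor among the $o_P(N)$ points of atypically small norm. There are thus only $o_P(N)$ mutual nearest neighbor pairs. The spanning tree has $N-1$ edges and contains every nearest neighbor edge, so it has only $o_P(N)$ others. $\square$

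We next ask whether another graph or metric can reduce the bias. Let weights $\omega_{ij}\ge0$, $i\ne j$, be computed from the unlabeled sample by any rule. Assume that they sum to one and that each row sum is at most $K/N$, for a fixed $K$. Put
$$\widetilde D=1-\frac{N^2}{2mn}\sum_{i\ne j}\omega_{ij}\mathbf 1\{Y_i\ne Y_j\}.$$
This covers all perfect matchings, all spanning trees (oriented toward a root), and nearest neighbor graphs with any common out-degree.

If $p=\mathcal N(0,I_k)$, then $\pi_\beta$ is the Gaussian coupling with correlation $\rho$. Indeed, its density has the required form because $2\beta=\rho/(1-\rho^2)$.

**Theorem 3.** *Assume (2) with $s>0$ and $p=\mathcal N(0,I_k)$. Suppose that the features are observed after an unknown rotation $O$ of $\mathbb R^{k+d}$. Assume either that (a) $k=1$ and $Y=\mathbf 1\{U>0\}$, or that (b) $\eta$ is arbitrary and the column sums of $\omega$ are also at most $K/N$. Then*
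$$\limsup_{N\to\infty}\ \inf_O\ E_O\widetilde D\le D_\beta.$$

By Theorem 1, the cross-match estimator converges to this bound for every rotation.

**Proof:** Average over a uniformly random $O$. The unlabeled sample is standard Gaussian, so $O$ is independent of it and of the weights. By (4) in dimension $k+d$, all but $o_P(N)$ points have cosine at most $\rho+o(1)$ in absolute value with every other point. The exceptional rows carry weight $o_P(1)$.

In case (a), a random hyperplane separates two vectors with cosine $z$ with probability $\arccos(z)/\pi$. The expected weighted count is therefore at least $\arccos(\rho)/\pi-o(1)$. This equals $2c_0c_1(1-D_\beta)-o(1)$, since here $D_\beta=(2/\pi)\arcsin\rho$.

In case (b), we may also discard the pairs in which either norm is not $(1+o(1))\sqrt d$. Consider a remaining pair whose cosine tends to $z$. Its signal components converge in law to standard Gaussians with correlation $z$, and each marginal converges in total variation. Approximating $\eta$ by continuous functions, we find that the probability of different labels tends to
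$$2c_0c_1-2\sum_{l\ge1}z^l\|\eta_l\|^2,$$
where $\eta_l$ is the Hermite component of $\eta$ of degree $l$. Over $|z|\le\rho$ this is smallest at $z=\rho$, where it equals $2c_0c_1(1-D_\beta)$.

In both cases the claim follows, because the weighted count lies in $[0,1]$ and $mn/N^2\to c_0c_1$. $\square$

**Half-space example.** In case (a), $D=1$ and the Bayes error is zero. The two limits are
$$\widehat D\to\frac2\pi\arcsin\sqrt{1-s},\qquad\widehat D_{FR}\to\frac2\pi\arcsin\frac\sigma{\sqrt{1-\sigma+\sigma^2}}.$$
The first is larger for every $s\in(0,1)$, because $(1-\sigma)/(1-\sigma+\sigma^2)>(1-\sigma)e^{\sigma(1-\sigma)}=s$. Even so, $N=2^{d/2}$ samples give $\widehat D\to1/2$. Substituting this in (1) yields approximately $[0.146,\,0.25]$, which excludes the true Bayes error.

**Two-point example.** Let $U=2Y-1$, with equal priors. Again $D=1$. By symmetry, $\widehat D\to\tanh2\beta$ and $\widehat D_{FR}\to\tanh2\gamma$. At $\sigma=1/2$ we have $2\gamma=1$ and $2\beta\approx0.932$, so the ranking is reversed.

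| Problem | $D$ | Cross-match limit | FR limit |
|---|---|---|---|
| Half-space | 1 | 0.41 | 0.39 |
| Two points | 1 | 0.73 | 0.76 |

*Table 1: Limits from Theorems 1 and 2 at $s=e^{1/4}/2$, that is, $d\approx4.51\log N$.*

## 6. Conclusion

For a fixed signal with finite second moment and distinct classes, the cross-match estimator is consistent exactly when the number of Gaussian noise coordinates is $o(\log N)$. Beyond that range its limit is an entropic transport functional. On the Gaussian problems of Theorem 3, the other edge-count estimators considered there cannot improve on it in the worst case over rotations. Its advantage over the FR estimator depends on the problem.

Our results give no convergence rates. They do not cover non-Gaussian noise, or a class separation that grows with $d$, as it does in the dimension experiment of [1].
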